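# A Short Proof of the Existence Theorem for Generalized Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao's existence theorem for generalized quasi-variational inequalities is proved from Brouwer's fixed point theorem and Tietze's extension theorem. The setting is his: a compact contractible absolute neighborhood retract in $\mathbf{R}^n$, a continuous constraint mapping and objective, a point-to-set mapping with compact graph and contractible values, and contractible sets of minimizers. The Eilenberg–Montgomery theorem is replaced by a short approximation argument on cubical grids, which needs no homology, triangulation or nerve of a cover. The auxiliary retract in the original statement turns out to be unnecessary, and the set in which the point-to-set mapping takes its values need only be closed.

## 1. Introduction

The generalized quasi-variational inequality problem of Yao [18] contains the problems of Chan and Pang [7] and of Parida and Sen [16]. The existence theory in [18] rests on one result, Theorem 3.1.1 of that report, in which contractibility takes the place of convexity. It is deduced there from the fixed point theorem of Eilenberg and Montgomery [8], whose proof is homological. This deduction leaves the difficulty inside the cited theorem. Indeed, Yao's result contains the Euclidean contractible-valued case of that theorem (Corollary 3.2.4 below).

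Homology can be avoided by approximating point-to-set mappings with continuous functions, as Cellina [6] did for convex values. Mas-Colell [14], McLennan [15], and Górniewicz, Granas and Kryszewski [10] treated contractible values by extending a function over the successive skeleta of a triangulation. Ben-El-Mechaiekh and Deguire [2] developed the fixed point theory of approximable mappings, and Latif and Ben-El-Mechaiekh [13] applied it to inequalities of the type considered here.

The work closest to our argument concerns spaces with Haver's property C [12]. Ancel [1] proved an approximation theorem for such spaces, Brodsky and Chigogidze [4] extended it, and Gutev [11] simplified a related near-selection theorem. The proofs in [4] and [11] first construct a sequence of covers, together with nested neighborhoods of the values. They then build the function by a second induction over the simplices of a cover. We borrow from this literature the idea of working in rounds, with one contraction for each member of a disjoint family of open sets.

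The aim of this paper is to give a simpler complete proof of Yao's theorem. The approximation theorem that we use is a known special case of these results, and our contribution is its proof. We extend each contraction to the whole space. A function that works on the walls of a fine grid can then be corrected inside all the cubes by a single formula. Since $d+1$ suitably shifted grids in $\mathbf{R}^d$ have no wall point in common, repeating this step reduces the problem to the empty set. There are no faces of different dimensions to keep track of, and no compatibility conditions between contractions.

In Section 2 we fix the terminology and state the two classical theorems that we assume. In Section 3.1 we prove the approximation theorem. In Section 3.2 we apply it twice to obtain Yao's theorem, under somewhat weaker hypotheses.

## 2. Notations and Preliminaries

We write $I=[0,1]$. The graph of a point-to-set mapping $G$ defined on $A$ is
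$$\mathrm{Gr}(G)=\{(x,y):x\in A,\ y\in G(x)\}.$$
Our terminology agrees with [18].

**Definition 2.1** *Let $G$ be a point-to-set mapping from $A\subset\mathbf{R}^d$ into $Y\subset\mathbf{R}^k$. We call $G$*

(i) *upper continuous if $\mathrm{Gr}(G)$ is closed in $A\times Y$;*

(ii) *lower continuous if, whenever $x_j\to x$ in $A$ and $y\in G(x)$, there are points $y_j\in G(x_j)$, defined for all large $j$, with $y_j\to y$;*

(iii) *continuous if (i) and (ii) both hold;*

(iv) *uniformly compact if each point of $A$ has a neighborhood with bounded image under $G$.*

A *contraction* of a set $S$ to a point $c\in S$ is a continuous function $h:S\times I\to S$ with $h(y,0)=y$ and $h(y,1)=c$ for all $y\in S$. A set admitting a contraction is *contractible*, and in particular is nonempty. A space $K$ is an *absolute neighborhood retract* if every continuous function from a closed subset of a normal space into $K$ extends continuously to a neighborhood of that subset.

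Apart from elementary facts about compact sets, we assume only the following two theorems.

**Theorem 2.2** (Tietze; see [17, 15.8]) *A continuous function from a closed subset of a metric space into $\mathbf{R}^k$ extends continuously to the whole space.* □

**Theorem 2.3** (Brouwer [5]) *A continuous function from a closed ball of $\mathbf{R}^n$ into itself has a fixed point.* □

The next lemma is standard. We include its proof for completeness.

**Lemma 2.4** *If $K\subset\mathbf{R}^n$ is a compact contractible absolute neighborhood retract, there is a continuous $r:\mathbf{R}^n\to K$ with $r(x)=x$ for all $x\in K$.*

**Proof.** Extend the identity of $K$ to a continuous $\rho:U\to K$, where $U$ is a neighborhood of $K$ in $\mathbf{R}^n$. Choose $\delta>0$ such that $\mathrm{dist}(z,K)\le\delta$ implies $z\in U$, and let $h$ be a contraction of $K$ to $c$. Put $r(z)=h(\rho(z),\mathrm{dist}(z,K)/\delta)$ when $\mathrm{dist}(z,K)\le\delta$, and $r(z)=c$ when $\mathrm{dist}(z,K)\ge\delta$. The two formulas agree where both apply. □

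## 3. The Generalized Quasi-Variational Inequality Problem

Let $K\subset\mathbf{R}^n$ and $C\subset\mathbf{R}^m$. The data of the problem are point-to-set mappings $X:K\to K$ and $F:K\to C$, and functions $\theta:K\times C\to\mathbf{R}^n$ and $\tau:K\times K\to\mathbf{R}^n$. A solution of $GQVIP(X,F,\theta,\tau,K,C)$ is a pair $\bar x\in X(\bar x)$, $\bar y\in F(\bar x)$ satisfying
$$\langle\theta(\bar x,\bar y),\tau(x,\bar x)\rangle\ge0,\quad\forall\,x\in X(\bar x).$$
As in [18], we shall prove existence with a general continuous function in place of the inner product. The topological part of the proof comes first.

### 3.1. Approximation of Contractible-Valued Mappings

Let $W\subset\mathbf{R}^d\times\mathbf{R}^k$ and $A\subset\mathbf{R}^d$. By a *section of $W$ over $A$* we mean a continuous function $f:\mathbf{R}^d\to\mathbf{R}^k$ such that $(x,f(x))\in W$ for all $x\in A$. For a real number $\alpha$ and a positive integer $N$, let
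$$L(\alpha,N)=\{x\in\mathbf{R}^d:\ x_i\in\alpha+\tfrac1N\mathbf{Z}\ \text{ for some } i\}.$$
This closed set is the union of the walls of a grid of closed cubes of side $1/N$. Distinct cubes of the grid meet only in $L(\alpha,N)$.

The following lemma reduces the search for a section to the walls.

**Lemma 3.1.1** *Let $A\subset\mathbf{R}^d$ be compact, and let $G:A\to\mathbf{R}^k$ be a contractible-valued mapping with compact graph. Let $W\subset\mathbf{R}^d\times\mathbf{R}^k$ be an open set containing $\mathrm{Gr}(G)$, and let $\alpha\in\mathbf{R}$. Then there are a positive integer $N$ and an open set $W'\supset\mathrm{Gr}(G)$ with the following property: if $W'$ has a section over $A\cap L(\alpha,N)$, then $W$ has a section over $A$.*

**Proof.** For each $a\in A$, take a contraction of $G(a)$ to a point $c_a$. Extend it to the closed set $(G(a)\times I)\cup(\mathbf{R}^k\times\{0,1\})$ by $(y,0)\mapsto y$ and $(y,1)\mapsto c_a$. Theorem 2.2 then gives a continuous $h_a:\mathbf{R}^k\times I\to\mathbf{R}^k$ with
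$$h_a(y,0)=y,\quad h_a(y,1)=c_a\quad\forall\,y\in\mathbf{R}^k,\qquad h_a(G(a)\times I)\subset G(a).$$
Put
$$W_a=\{(x,y):\ (x,h_a(y,t))\in W,\ \forall\,t\in I\},\qquad U_a=\{x\in A:\ \{x\}\times G(x)\subset W_a\}.$$
The set $W_a$ is open because $I$ is compact. The set $U_a$ contains $a$. It is open in $A$, because $A\setminus U_a$ is the projection of the compact set $\mathrm{Gr}(G)\setminus W_a$.

By Lebesgue's covering lemma we can choose $N$ so large that, for each of the finitely many cubes $Q$ of the grid that meet $A$, the set $A\cap Q$ lies in some $U_a$. Fix one such $a$ for each $Q$, and write $h_Q$ and $W_Q$ for $h_a$ and $W_a$. Thus
$$\{x\}\times G(x)\subset W_Q,\quad\forall\,x\in A\cap Q.\tag{1}$$
Let
$$W'=\{(x,y):\ (x,y)\in W_Q\text{ for each of these cubes }Q\text{ that contains }x\}.$$
Its complement is the finite union of the closed sets $(Q\times\mathbf{R}^k)\setminus W_Q$. So $W'$ is open, and it contains $\mathrm{Gr}(G)$ by (1).

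Now write $L=L(\alpha,N)$, and suppose that $f$ is a section of $W'$ over $A\cap L$. The compact set
$$B=\{x\in A:\ (x,f(x))\notin W'\}$$
is disjoint from $L$. Hence, for small $\delta>0$, the function $\lambda(x)=\min\{1,\mathrm{dist}(x,L)/\delta\}$ equals $0$ on $L$ and $1$ on $B$. Define
$$g(x)=h_Q(f(x),\lambda(x)),\quad x\in A\cap Q.\tag{2}$$
On $L$ every such formula gives $f(x)$, so $g$ is well defined and continuous on $A$. For $x\in A\cap Q$ there are two cases.

(i) $x\notin B$. Then $(x,f(x))\in W_Q$, and so $(x,g(x))\in W$.

(ii) $x\in B$. Take any $y\in G(x)$. Since $\lambda(x)=1$ and $h_Q(\cdot,1)$ is constant, $g(x)=h_Q(y,1)$. By (1) we have $(x,y)\in W_Q$, and again $(x,g(x))\in W$.

A continuous extension of $g$ to $\mathbf{R}^d$ is therefore a section of $W$ over $A$. □

**Theorem 3.1.2** *Let $A\subset\mathbf{R}^d$ be compact, and let $G:A\to\mathbf{R}^k$ be a contractible-valued mapping with compact graph. Then every open set $W\subset\mathbf{R}^d\times\mathbf{R}^k$ containing $\mathrm{Gr}(G)$ has a section over $A$.*

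**Proof.** Suppose that the assertion fails for $G$ on $A$. By Lemma 3.1.1 with $\alpha=0$, it also fails for the restriction of $G$ to some set $A\cap L(0,N_0)$. This restriction again has contractible values and compact graph. Repeating the argument with $\alpha=\sqrt2,2\sqrt2,\dots,d\sqrt2$, we find that the assertion fails for the restriction of $G$ to a set
$$A\cap L(0,N_0)\cap L(\sqrt2,N_1)\cap\dots\cap L(d\sqrt2,N_d).$$
A point of this set would have a coordinate in each of the $d+1$ pairwise disjoint sets $j\sqrt2+\mathbf{Q}$, $0\le j\le d$, where $\mathbf{Q}$ denotes the rationals. Since a point has only $d$ coordinates, the set is empty. But over the empty set every continuous function is a section, a contradiction. □

**Remark.** The open cubes of the $d+1$ grids form $d+1$ disjoint families that together cover $\mathbf{R}^d$. Such covers are a familiar device of dimension theory, and they play here the role that property C plays in [1, 4, 11].

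### 3.2. Existence Theorems

We can now prove the main result.

**Theorem 3.2.1** *Let $K\subset\mathbf{R}^n$ be a compact contractible absolute neighborhood retract, and let $C\subset\mathbf{R}^m$ be closed. Let $X:K\to K$ be a continuous point-to-set mapping with nonempty values. Let $F:K\to C$ be contractible-valued, upper continuous and uniformly compact, and let $\varphi:K\times C\times K\to\mathbf{R}$ be continuous. Suppose that for each $(x,y)\in\mathrm{Gr}(F)$*

(i) *$\varphi(x,y,x)\ge0$;*

(ii) *the set*
$$V(x,y)=\{u\in X(x):\ \varphi(x,y,u)=\min_{s\in X(x)}\varphi(x,y,s)\}$$
*is contractible.*

*Then there are $\bar x\in X(\bar x)$ and $\bar y\in F(\bar x)$ with*
$$\varphi(\bar x,\bar y,x)\ge0,\quad\forall\,x\in X(\bar x).$$

**Proof.** The set $\mathrm{Gr}(F)$ is closed in the closed set $K\times C$. It is bounded because $K$ is compact and $F$ is uniformly compact. Hence it is compact.

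Regard $V$ as a mapping on $\mathrm{Gr}(F)$. Its graph is closed in $\mathrm{Gr}(F)\times K$, and so is compact, by the usual argument of Berge [3]. Indeed, let $(x_j,y_j,u_j)\in\mathrm{Gr}(V)$ converge to $(x,y,u)$. Then $u\in X(x)$ by upper continuity. Each $s\in X(x)$ is a limit of points $s_j\in X(x_j)$, and $\varphi(x_j,y_j,u_j)\le\varphi(x_j,y_j,s_j)$ gives $\varphi(x,y,u)\le\varphi(x,y,s)$ in the limit. Thus $u\in V(x,y)$.

It suffices to find $(\bar x,\bar y)\in\mathrm{Gr}(F)$ with $\bar x\in V(\bar x,\bar y)$. For then $\bar x\in X(\bar x)$, and $\varphi(\bar x,\bar y,x)\ge\varphi(\bar x,\bar y,\bar x)\ge0$ for all $x\in X(\bar x)$.

Suppose that there is no such pair, and let $r$ be as in Lemma 2.4. Since the values of $V$ lie in $K$, the open set
$$\{(x,y,u)\in\mathbf{R}^{n+m}\times\mathbf{R}^n:\ r(u)\ne x\}$$
contains $\mathrm{Gr}(V)$. By Theorem 3.1.2 it has a section $v:\mathbf{R}^{n+m}\to\mathbf{R}^n$ over $\mathrm{Gr}(F)$. This says that the open set
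$$\{(x,y)\in\mathbf{R}^n\times\mathbf{R}^m:\ r(v(x,y))\ne x\}$$
contains $\mathrm{Gr}(F)$. By Theorem 3.1.2 again, the latter set has a section $f:\mathbf{R}^n\to\mathbf{R}^m$ over $K$. The continuous function
$$x\longmapsto r(v(x,f(x)))$$
therefore maps $\mathbf{R}^n$ into $K$ and fixes no point of $K$. Its restriction to a closed ball containing $K$ contradicts Theorem 2.3. □

Yao's theorem is an immediate special case.

**Corollary 3.2.2** (Yao [18, Theorem 3.1.1]) *Let $K$, $X$, $F$ and $\varphi$ be as in Theorem 3.2.1, with $C$ a closed contractible absolute neighborhood retract. Suppose that $F(K)\subset H\subset C$ for some compact contractible absolute neighborhood retract $H$, and that conditions (i) and (ii) hold for all $(x,y)\in K\times C$. Then the conclusion of Theorem 3.2.1 holds.* □

The next corollary contains [18, Theorem 3.1.2].

**Corollary 3.2.3** *Let $K$, $C$, $X$ and $F$ be as in Theorem 3.2.1, and let $\theta$ and $\tau$ be continuous. Suppose that for each $(x,y)\in\mathrm{Gr}(F)$ we have $\langle\theta(x,y),\tau(x,x)\rangle\ge0$, and that the minimizers of $\langle\theta(x,y),\tau(\cdot,x)\rangle$ on $X(x)$ form a contractible set. Then $GQVIP(X,F,\theta,\tau,K,C)$ has a solution.*

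**Proof.** Apply Theorem 3.2.1 to $\varphi(x,y,u)=\langle\theta(x,y),\tau(u,x)\rangle$. □

Finally, we recover the case of the Eilenberg–Montgomery theorem that is used in the original proof.

**Corollary 3.2.4** *Let $K\subset\mathbf{R}^n$ be a compact contractible absolute neighborhood retract. Every upper continuous contractible-valued mapping $F:K\to K$ has a fixed point.*

**Proof.** In Corollary 3.2.2 take $C=H=K$, $X(x)=K$ and $\varphi(x,y,u)=\|u-y\|-\|x-y\|$. Then $\varphi(x,y,x)=0$ and $V(x,y)=\{y\}$. The resulting inequality, evaluated at $x=\bar y$, reads $-\|\bar x-\bar y\|\ge0$. Hence $\bar x=\bar y\in F(\bar x)$. □

**Remarks.**

(i) Corollary 3.2.4 shows that Yao's theorem contains Brouwer's. The one fixed point theorem that we assume is thus a special case of the result to be proved, namely the single-valued case on a ball.

(ii) The set $H$ is not needed because Theorem 3.1.2 holds over every compact subset of a Euclidean space, and in particular over $\mathrm{Gr}(F)$. This weakening of the hypotheses can also be deduced from the known, deeper fixed point theory for compositions of acyclic mappings (see [9]).

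(iii) Formula (2) uses the contractions themselves. Our argument therefore does not give the Eilenberg–Montgomery theorem for values that are merely acyclic, a case which does not arise in Yao's theorem.
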